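# Minimax Fairness Bounds for General Fair Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning under the fairness constraint of Oneto, Donini and Pontil, which compares conditional losses over the $M$ cells obtained by binning the output and the sensitive attribute. Their guarantee pays one uniform deviation bound per cell. We debias the empirical constraint and obtain, at no cost in risk, an explicit fairness bound for every table of cell counts and every tolerance $\epsilon$. For a class of complexity $d$, equal counts, $\epsilon=0$ and fixed confidence, the bound drops from $\sqrt{M(d+\ln M)/n}$ to $\sqrt{d/n}+\min\{\sqrt{M/n},(d/n)^{1/4}\}$. In particular, two points per cell suffice for consistency. We also prove a lower bound for every table of counts and every $\epsilon\le 1/8$. It matches the upper bound up to a universal constant for finite classes, and for general classes when $\epsilon=0$. In the remaining cases the gap is $O(\sqrt{\ln n})$. For kernel methods, a convex program attains the rate $n^{-1/4}$.

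## 1 Introduction

A fairness requirement imposed during training is useful only if it still holds on new data. General Fair Empirical Risk Minimization (G-FERM) [1] gives such a guarantee for regression with a possibly continuous sensitive attribute. It splits the outputs into $K$ bins and the attribute into $Q$ bins, and asks that conditional losses be close on average across the attribute bins. The main theorem of [1] bounds the violation of this constraint by adding up a uniform deviation bound for each of the $M=KQ$ cells.

Consider the prediction of student grades, with ten grade bands and a hundred income bands. A sample of five thousand students leaves five points per cell on average. A typical cell cannot be estimated, and the guarantee says nothing. The constraint is only an average over cells, however, and it may be enforceable long before the individual cells are known. We determine when this is so.

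**Contributions.** We work with bounded fairness losses and with classes whose uniform deviations decay as $n^{-1/2}$, the setting in which [1] discusses rates.

First, we give a debiased version of G-FERM whose fairness violation is at most a constant times an explicit quantity $R$, computed from the cell counts (Theorem 3.4). Up to a universal constant, $R$ never exceeds the bound of [1], and it can be polynomially smaller. The risk bound no longer depends on $K$ or $Q$.

Second, for every table of counts, we prove a lower bound for all learners that return a member of the class (Theorem 3.5). It shows that $R$ is the minimax rate for finite classes at every $\epsilon\le1/8$, and for general classes at $\epsilon=0$. For general classes and $\epsilon>0$, a factor $O(\sqrt{\ln n})$ remains open.

Third, we give a convex estimator for kernel methods, and we show that no choice of threshold makes the original G-FERM optimal.

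**Paper Organization.** Section 2 reviews earlier results. Section 3 defines the rate and the estimator and proves both bounds. Section 4 treats kernel methods, Section 5 compares the results with G-FERM, and Section 6 lists open questions.

## 2 Related works

G-FERM extends the method of Donini et al. [2] and is surveyed in [3]. The reductions approach of Agarwal et al. [4, 5] also controls each group separately, with a violation of order at best $m^{-1/2}$ for a group of $m$ points. Other works change the problem. Kearns et al. [6] discount groups by their mass, Cotter et al. [7] use a second dataset and stochastic classifiers, and Kong et al. [8] smooth over a continuous attribute under regularity conditions. We know of no earlier minimax analysis of the constraint of [1].

A second line of work audits one fixed model. Lum et al. [9] point out that plug-in disparity measures are biased upwards, and they correct the between-group variance. Monteiro Paes et al. [10] test exact fairness with a sample size proportional to the square root of the number of groups.

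Our techniques come from the estimation of nonsmooth functionals. Unbiased estimation of an approximating polynomial, paired with moment-matching lower bounds, goes back to Lepski, Nemirovski and Spokoiny [11] and Cai and Low [12]. For $M$ coins tossed $m$ times each, Tian et al. [13] and Vinayak et al. [14] obtain the rates $1/m$ and $1/\sqrt{m\ln M}$. Our choice of degree, and the factor $e^{O(D^2/m)}$ in Lemma 3.3, have counterparts in [14]. The $M^{1/4}$ scaling is classical in signal detection [15]. A square-root dependence on the tolerance was found in testing, up to logarithms, by Canonne et al. [16] and Kania et al. [17]. Our cube-root weights are analogous to those of Valiant and Valiant [18].

These estimation and testing results concern a single parameter vector. Here the estimate must be accurate over a whole class and for arbitrary counts, and the rate turns out to differ between finite and general classes.

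## 3 Learning with Debiased Fairness Constraints

Section 3.1 fixes the notation and Section 3.2 introduces the rate. The estimator is built in Section 3.3 and analysed in Section 3.4. Section 3.5 contains the lower bound.

### 3.1 Setting

The sample consists of $n$ independent points $\zeta=(x,s,y)$ with law $\mu$. A model $f\in\mathcal F$ takes as input $z=x$ or $z=(x,s)$. Its risk and empirical risk are $L(f)$ and $\hat L(f)$. As in [1], we assume that $\sup_f|L(f)-\hat L(f)|\le B(\delta,n,\mathcal F)$ with probability at least $1-\delta$. We take suprema to be measurable and minima to be attained.

The outputs are partitioned into $K\ge1$ bins and the attribute into $Q\ge2$ bins. Each of the $M=KQ$ cells $c=(k,q)$ has positive probability and contains $n_c\ge0$ sample points. Given fairness losses $\ell_k$, put $g_f(\zeta)=\ell_k(f(z),y)$, where $k$ is the bin of $y$, and assume $|g_f|\le1$. Let $\theta_c(f)$ be the mean of $g_f$ conditional on cell $c$, and define
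$$\|\theta\|_\Gamma=\frac1{KQ^2}\sum_{k=1}^K\sum_{p,q=1}^Q|\theta_{k,p}-\theta_{k,q}|,\qquad \Gamma(f)=\|\theta(f)\|_\Gamma .$$
A model is $\epsilon$-fair if $\Gamma(f)\le\epsilon$. This is Definition 3.2 of [1]. The optimization problems there omit the factor $1/(KQ^2)$, which only rescales $\epsilon$. We write $f^*$ for a minimizer of $L$ among the $\epsilon$-fair models.

Fix $0<\delta\le1/10$. We assume one of the following conditions.

* **(U)** For some $d\ge3$, every distribution and every $m$, an i.i.d. sample satisfies $\mathbb E\sup_f|\frac1m\sum_{i\le m}g_f(\zeta_i)-\mathbb Eg_f|\le\sqrt{d/m}$. We set $\Delta=d+\ln(1/\delta)$.
* **(F)** $|\mathcal F|\le N$ for some integer $N\ge2$. We set $d=0$ and $\Delta=\ln(N/\delta)$.

Condition (U) is the learnability assumption of [1] at the rate $m^{-1/2}$, applied to $g_f$. It holds, with $d$ independent of $K$ and $Q$, for balls of a bounded kernel with uniformly Lipschitz losses [19]. The same is true for classes of finite pseudo-dimension with the bin-indicator losses of [1]. Under either condition, Theorem 3.5 of [1] gives excess risk $2B(\delta/(4KQ^2+2),n,\mathcal F)$ and a fairness violation of order
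$$\frac1M\sum_c\sqrt{\frac{\Delta+\ln M}{n_c}}. \tag{1}$$

Throughout, $C$ is a universal constant that may change from line to line, and $\asymp$ hides universal constants.

### 3.2 The Fairness Rate

**Definition 3.1.** For $r>0$ and an integer $m\ge2$, put
$$\Lambda=1+\frac r\epsilon,\qquad \rho=\frac{rM\sqrt m}{\Delta+dm},\qquad J=\min\Big\{m,\ \ln\Big(e+\frac{\rho}{\Lambda^3}\Big)\Big\},$$
with $\Lambda=\infty$ if $\epsilon=0$, and
$$h_r(m)=\min\Big\{1,\ \frac{\Delta}{rMm}+\frac{\min\{1,\rho^{-1/3}\}}{\sqrt m}+\frac1{\Lambda\sqrt{mJ}}\Big\}. \tag{2}$$
Set $h_r(0)=h_r(1)=1$. The *fairness rate* $R\in(0,1]$ is the solution of
$$R=\frac1M\sum_c h_R(n_c).$$

The function $\Lambda^2\ln(e+\rho/\Lambda^3)$ increases in both $\Lambda$ and $\rho$. Hence each term of (2) is continuous and nonincreasing in $r$, so $R$ exists, is unique, and can be found by bisection.

**Proposition 3.2.** *(i) For all counts, $R\le\frac3M\sum_c\min\{1,\sqrt{\Delta/n_c}\}$.*

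*(ii) Suppose that every cell has $m=n/M\ge2$ points. Put*
$$v=\frac\Delta n+\frac dM,\qquad \bar J=\min\Big\{m,\ \ln\Big(e+\frac{\min\{\epsilon^2,1/m\}}v\Big)\Big\},\qquad b=\frac1{\sqrt{m\bar J}}.$$
*Then*
$$R\asymp\min\Big\{1,\ \sqrt{\frac\Delta n}+\min\Big\{\sqrt{\frac Mn},\Big(\frac dn+\frac{M\Delta}{n^2}\Big)^{1/4}\Big\}+\min\{b,\sqrt{\epsilon b}\}\Big\}.$$

*Proof.* (i) Let $a_c=\min\{1,\sqrt{\Delta/n_c}\}$ and $r=\frac1M\sum_ca_c$. If $a_c<1$, then $h_r(n_c)\le a_c^2/(rM)+2/\sqrt{n_c}\le3a_c$. If $a_c=1$, the bound $h_r(n_c)\le 3a_c$ is trivial. Monotonicity gives $R\le3r$.

(ii) Before truncation at 1, the fixed point lies between the maximum and the sum of the fixed points of the three terms of (2). Since $\rho=r/(v\sqrt m)$, the first two are $\sqrt{\Delta/n}$ and $\min\{m^{-1/2},(v/m)^{1/4}\}$.

The third vanishes if $\epsilon=0$. Otherwise it solves $r\Lambda=b_*$ with $b_*=(mJ)^{-1/2}$, so $r\asymp\min\{b_*,\sqrt{\epsilon b_*}\}$. Then
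$$\frac\rho{\Lambda^3}=\frac{r^4}{v\sqrt m\,b_*^3}\asymp\frac{\sqrt J\,\min\{b_*,\epsilon\}^2}v,$$
which is within a factor $C\sqrt J$ of $\min\{\epsilon^2,1/m\}/v$. Thus $|J-\bar J|\le C+\frac12\ln J$. As $J,\bar J\ge1$, this gives $J\asymp\bar J$. ∎

### 3.3 Debiased General Fair Empirical Risk Minimization

Let $e_j$ be the $j$-th elementary symmetric polynomial. For $P(x)=\sum_ja_jx^j$ of degree at most $m$, define
$$P^{[m]}(X_1,\dots,X_m)=\sum_ja_j\,e_j(X)\Big/\binom mj .$$
This is the unique symmetric multi-affine function whose diagonal is $P$. For i.i.d. arguments, $\mathbb EP^{[m]}(X)=P(\mathbb EX_1)$. We apply this to a Jackson-type approximation of the absolute value.

**Lemma 3.3.** *For each integer $D\ge2$ there is a polynomial $H_D$ of degree at most $D$ with the following properties.*

*(a) For $|x|\le2$ and $0\le t\le1$, we have $t|x|-Ct^2/D\le H_D(x)\le|x|$.*

*(b) For $m\ge D$, we have $|\partial_iH_D^{[m]}|\le\frac2m e^{120D^2/m}$ on $[-2,2]^m$. If $D=2$, the bound improves to $1/m$.*

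*Proof.* Let $l$ be the largest odd integer with $4l-2\le D$, so that $l\ge D/10$. Let $\mathsf T_l$ be the Chebyshev polynomial, and let $V$ have density on $[-4,4]$ proportional to the even polynomial $(\mathsf T_l(v/4)/v)^4$.

Since $|\mathsf T_l(\sin w)|=|\sin lw|$, this polynomial is at most $\min\{l^4,v^{-4}\}$, and it is at least $l^4/C$ for $|v|\le1/l$. Hence the normalizing constant is of order $l^3$, the density is at least $l/C$ on $[-1/l,1/l]$, and $\mathbb E|V|\le C/l$.

Put $H(x)=H_D(x)=\mathbb E(|x|-|V|)_+$ on $[-4,4]$. Then $H'(x)$ is twice the integral of the density from $0$ to $x$. So $H$ is a polynomial of degree $4l-2$, and $|H'|\le1$ on $[-4,4]$.

(a) The upper bound is clear. If $v_t$ is the $t$-quantile of $|V|$, then
$$H(x)\ge t|x|-\mathbb E\big[|V|;\,|V|\le v_t\big].$$
For $t$ below a universal constant, the density bound gives $v_t\le Ct/l$, so the last expectation is at most $Ct^2/l$. For larger $t$, use $\mathbb E|V|\le C/l$.

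(b) The trigonometric polynomial $H'(4\cos w)$ is bounded by 1 on the real line, hence by $e^{D|\operatorname{Im}w|}$ in the plane. On $|z|\le3$, the function $\arccos(z/4)$ is 1-Lipschitz and is real for real $z$. Cauchy's estimate with radius $j/D$ therefore gives
$$|H^{(j+1)}(x)|/j!\le(eD/j)^j\qquad(|x|\le2,\ 1\le j\le D).$$

Let $m'=m-1$. Let $\bar X$ be the mean of the variables other than $X_i$, and let $Y$ be the vector of their deviations from $\bar X$. Differentiating the definition and expanding $H'$ at $\bar X$, we get
$$m\,\partial_iH^{[m]}(X)=(H')^{[m']}(X_{-i})=\sum_{j=0}^{D-1}\frac{H^{(j+1)}(\bar X)}{j!}\,\frac{e_j(Y)}{\binom{m'}j}.$$
For $D=2$ this equals $H'(\bar X)$, which proves the last claim.

In general $\sum_k Y_k=0$ and $\sum_k Y_k^2\le4m'$, so $|\prod_k(1+zY_k)|\le e^{2m'|z|^2}$ for complex $z$. Cauchy's estimate yields $|e_j(Y)|\le(4em'/j)^{j/2}$. Put $A=8e^3D^2/m$. Using $\binom{m'}j\ge(m'/j)^j$, the term of index $j\ge1$ has modulus at most $(A/j)^{j/2}\le2^{-j}e^{2A/e}$. Summing over $j$ proves (b), since $16e^2<120$. ∎

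We can now define the constraint. Let $\alpha=(k,p,q)$, with $p\ne q$, range over the ordered pairs of cells in the same output bin. Write
$$\operatorname{Av}(a_\alpha)=\frac1{KQ^2}\sum_\alpha a_\alpha,\qquad m_\alpha=\min\{n_{k,p},n_{k,q}\},\qquad \vartheta_\alpha(f)=\theta_{k,p}(f)-\theta_{k,q}(f).$$
Thus $\Gamma=\operatorname{Av}(|\vartheta_\alpha|)$. For $i\le m_\alpha$, let $X_{\alpha,i}(f)\in[-2,2]$ be the value of $g_f$ at the $i$-th point of cell $(k,p)$ minus its value at the $i$-th point of cell $(k,q)$.

Evaluate $\Lambda$, $\rho$, $J$ and $h_\alpha=h_R(m_\alpha)$ at $r=R$ and $m=m_\alpha$. There are three kinds of pairs.

* *Dropped*, if $h_\alpha=1$. Set $T_\alpha=0$.
* *Plain*, if $h_\alpha<1$ and $\rho\le1$. Set $T_\alpha=|\frac1m\sum_iX_{\alpha,i}|$.
* *Debiased*, otherwise. Set $T_\alpha=\kappa\,H_D^{[m]}(X_{\alpha,1},\dots,X_{\alpha,m})$, where
$$\kappa=\min\{\Lambda,\rho^{1/3}\}\ge1,\qquad D=\max\{2,\lfloor\sqrt{mJ}/22\rfloor\}.$$

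Note that $\sqrt{mJ}/44\le D\le m$. With $T(f)=\operatorname{Av}(T_\alpha(f))$, the *debiased G-FERM* estimator $\hat f$ solves
$$\min_{f\in\mathcal F}\{\hat L(f):\ T(f)\le\hat\epsilon\}. \tag{3}$$

### 3.4 Statistical Analysis

We use three standard tools [20, 21]. The symbols $\gamma_i$ denote independent standard Gaussians.

* *McDiarmid's inequality.* If changing the $i$-th of several independent arguments changes $Z$ by at most $a_i$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sum_ia_i^2/8}$ for all real $\lambda$.
* *Symmetrization.* Independent bounded processes $Y_i$ satisfy $\mathbb E\sup\sum_i(Y_i-\mathbb EY_i)\le\sqrt{2\pi}\,\mathbb E\sup\sum_i\gamma_iY_i$.
* *Sudakov–Fernique.* If the $L^2$ increments of one centred Gaussian process are dominated by those of another, so is its expected supremum.

**Theorem 3.4.** *There is a universal constant $C_0$ with the following property. Assume (U) or (F), and let $\hat\epsilon=\epsilon+C_0R$. With probability at least $1-\delta$, Problem (3) is feasible and its solution satisfies both*
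$$L(\hat f)-L(f^*)\le2B(\delta/2,n,\mathcal F),\qquad \Gamma(\hat f)\le\epsilon+2C_0R .$$
*Feasibility and the second inequality also hold with this probability conditionally on the counts.*

*Proof.* Condition on the cell of every sample point. The points remain independent, and those in one cell are identically distributed. Since $m_\alpha$ is one of the two counts of the pair,
$$\operatorname{Av}(h_\alpha)\le2R. \tag{4}$$

*Step 1: bias.* Let $\bar T_\alpha$ equal $0$, $|\vartheta_\alpha|$ and $\kappa H_D(\vartheta_\alpha)$ for dropped, plain and debiased pairs respectively. Put $\bar T=\operatorname{Av}(\bar T_\alpha)$. For debiased pairs, Lemma 3.3(a) with $t=1/\kappa$ gives
$$|\vartheta_\alpha|-\frac{C}{\kappa D}\le\bar T_\alpha\le\kappa|\vartheta_\alpha|,\qquad \frac1{\kappa D}\le44\,\frac{\Lambda^{-1}+\rho^{-1/3}}{\sqrt{mJ}}\le44h_\alpha .$$
For dropped pairs, $|\vartheta_\alpha|\le2h_\alpha$. By (4), we obtain
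$$\bar T(f)\ge\Gamma(f)-CR\ \ \text{for all }f,\qquad \bar T(f^*)\le\epsilon+R. \tag{5}$$
The second inequality uses $\Lambda\epsilon=\epsilon+R$ if $\epsilon>0$. If $\epsilon=0$, it holds because every $\vartheta_\alpha(f^*)$ vanishes.

*Step 2: sensitivity.* Dropped pairs contribute nothing to $T-\bar T$, and we omit them from now on. By Lemma 3.3(b), $T_\alpha$ is $(b_\alpha/m_\alpha)$-Lipschitz in each $X_{\alpha,i}$, where $b_\alpha=1$ for plain pairs and $b_\alpha=2\kappa e^{J/4}$ for debiased pairs. We claim that
$$\frac{\Delta b_\alpha^2}{m_\alpha}\le16RMh_\alpha\ \ \text{(both kinds)},\qquad d\,b_\alpha^2\le16RMh_\alpha\ \ \text{(debiased pairs)}. \tag{6}$$
For plain pairs this follows from the first term of (2). For debiased pairs,
$$b_\alpha^2\Big(d+\frac\Delta m\Big)=\frac{4RM}{\sqrt m}\cdot\frac{\kappa^2e^{J/2}}\rho .$$
If $\rho\le\Lambda^3$, then $e^J\le4$ and the last fraction is at most $2\rho^{-1/3}$. Otherwise $e^J\le4\rho/\Lambda^3$, and the fraction is at most $4e^{-J/2}/\Lambda\le4/(\Lambda\sqrt J)$. This proves (6).

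Each point enters at most $2Q$ pairs and changes each of their statistics by at most $2b_\alpha/m_\alpha$. Pair $\alpha$ uses $2m_\alpha$ points. By Cauchy–Schwarz, the bounded differences $a_i$ of $T(f)$ satisfy, uniformly in $f$,
$$\sum_ia_i^2\le\frac{16}M\operatorname{Av}\Big(\frac{b_\alpha^2}{m_\alpha}\Big)\le\frac{CR^2}\Delta . \tag{7}$$

*Step 3: weighted Gaussian averages.* Under (U), any fixed points $\zeta_i$ and weights $w_i$ satisfy
$$\mathbb E\sup_f\sum_i\gamma_iw_ig_f(\zeta_i)\le2\sqrt d\,\|w\|_2 . \tag{8}$$
To see this, assume $\|w\|_2=1$ and apply (U) to the law that picks index $i$ with probability $w_i^2$. As $m\to\infty$, the centred empirical frequencies times $\sqrt m$ converge in law to $(w_i\gamma_i-w_i^2\langle w,\gamma\rangle)_i$. By Fatou's lemma, the continuous seminorm $v\mapsto\sup_f|\sum_iv_ig_f(\zeta_i)|$ has expectation at most $\sqrt d$ at this limit. Adding back $(w_i^2\langle w,\gamma\rangle)_i$ costs at most 1, which proves (8).

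Under (F), the left side of (8) is at most $\sqrt{2\ln N}\,\|w\|_2$. So in both cases it is at most $2\sqrt\Delta\,\|w\|_2$.

*Step 4: expected deviation.* We use Hoeffding's averaging over matchings. Permute the $Q$ attribute bins uniformly at random and group consecutive entries into $\lfloor Q/2\rfloor$ disjoint ordered pairs. Using these in every output bin gives a set $\mathcal M$ of pairs with independent data, and for any array $(a_\alpha)$,
$$\operatorname{Av}(a_\alpha)=\frac\lambda M\,\mathbb E_{\mathcal M}\sum_{\alpha\in\mathcal M}a_\alpha,\qquad\lambda=\frac{Q-1}{\lfloor Q/2\rfloor}\in[1,2]. \tag{9}$$
Fix $\mathcal M$ and put $W=\sum_{\alpha\in\mathcal M}h_\alpha$. For either sign, we bound $\mathbb E\sup_f\pm\sum_\alpha(T_\alpha-\bar T_\alpha)$ separately over the plain and the debiased pairs of $\mathcal M$.

For plain pairs, the supremum is at most the supremum of $\sum_{\alpha,i}\xi_\alpha(X_{\alpha,i}-\vartheta_\alpha)/m_\alpha$ over $f$ and signs $\xi_\alpha$. We symmetrize over $(\alpha,i)$ and use
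$$(\xi X-\xi'X')^2\le2(X-X')^2+8(\xi-\xi')^2 .$$
As in the proof of Chevet's inequality, the increments of the resulting Gaussian process are then dominated by those of
$$\sqrt2\sum_{\alpha,i}\frac{\gamma_{\alpha,i}X_{\alpha,i}(f)}{m_\alpha}+\sqrt8\sum_\alpha\frac{\gamma_\alpha\xi_\alpha}{\sqrt{m_\alpha}} .$$
By Step 3, the expected supremum is at most $C(\Delta\sum_\alpha m_\alpha^{-1})^{1/2}+C\sum_\alpha m_\alpha^{-1/2}$. Plain pairs have $m_\alpha^{-1/2}\le h_\alpha$, so (6) bounds this by $C(\sqrt{RMW}+W)$.

For debiased pairs, $\mathbb ET_\alpha=\bar T_\alpha$. Under (F), McDiarmid's inequality and the maximal inequality for $N$ sub-Gaussian variables give the bound $C(\Delta\sum_\alpha b_\alpha^2/m_\alpha)^{1/2}$. Under (U), we symmetrize over $\alpha$ and note that
$$(T_\alpha(f)-T_\alpha(f'))^2\le\frac{b_\alpha^2}{m_\alpha}\sum_i(X_{\alpha,i}(f)-X_{\alpha,i}(f'))^2 .$$
Gaussian comparison, used as in [19], and (8) give the bound
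$$C\,\mathbb E\sup_f\sum_{\alpha,i}\gamma_{\alpha,i}\frac{b_\alpha}{\sqrt{m_\alpha}}X_{\alpha,i}(f)\le C\Big(d\sum_\alpha b_\alpha^2\Big)^{1/2}.$$
In both cases (6) yields $C\sqrt{RMW}$.

The total is at most $C(W+RM)$. By (9), convexity of the supremum and (4), we conclude that $\mathbb E\sup_f\pm(T-\bar T)\le CR$.

*Step 5: conclusion.* By (7) and McDiarmid's inequality, $\sup_f|T-\bar T|\le CR$ with probability at least $1-\delta/2$. On this event, (5) shows that for a large enough $C_0$,
$$T(f^*)\le\epsilon+C_0R,\qquad \Gamma(f)\le T(f)+C_0R\ \ \text{for all }f.$$
Hence $f^*$ is feasible, $\Gamma(\hat f)\le\epsilon+2C_0R$, and $\hat L(\hat f)\le\hat L(f^*)$. To get the risk bound, remove the conditioning and intersect with the event $\sup_f|L-\hat L|\le B(\delta/2,n,\mathcal F)$. ∎

By Proposition 3.2(i), the theorem recovers (1) for all counts, without the term $\ln M$. It also remains meaningful when some cells are empty. By Proposition 3.2(ii), with equal counts and $\epsilon=0$, the unfairness is at most $C(\Delta/n)^{1/4}$ for every $M\le n/2$.

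### 3.5 Optimality

Put $\rho_0=rM\sqrt m/\Delta$ and $J_0=\min\{m,\ln(e+\rho_0/\Lambda^3)\}$. Define $h^-_r$ and $R^-$ as in Definition 3.1, replacing only $J$ by $J_0$. Since $\rho\le\rho_0\le(1+m)\rho$, we have $J\le J_0\le J+\ln(1+m)$. Therefore
$$R^-\le R\le R^-\sqrt{1+\ln(1+\max_cn_c)},\qquad R^-=R\ \text{ under (F) or if }\epsilon=0. \tag{10}$$

A *learner* is any possibly randomized rule that maps the sample to an element of $\mathcal F$. We impose no requirement on its risk.

**Theorem 3.5.** *There is a universal constant $c_0>0$ with the following property. Fix $K\ge1$, $Q\ge2$, any counts $(n_c)$, any positive cell probabilities, $0\le\epsilon\le1/8$, $\delta\le1/10$, and either $d\ge3$ or $N\ge2$. There are an input space and a class $\mathcal F$ satisfying (U), respectively (F), for the losses $\ell_k(\hat y,y)=\hat y$, such that the following holds. For every learner $\tilde f$ there is a law $\mu$ with these cell probabilities under which $\mathcal F$ contains an $\epsilon$-fair model and*
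$$\mathbb P\big\{\Gamma(\tilde f)\ge\epsilon+c_0R^-\ \big|\ (n_c)\big\}>\delta .$$

*Proof.* Put $r=R^-$ and $\eta=rM/\Delta$. Let $\beta\le1/50$ be a small universal constant; the constants $C$ below do not depend on it. In all constructions $s$ and $y$ are constant within each cell.

Let $\psi_1(m)$ be $h_r(m)$ with $(\rho,J)$ replaced by $(\rho_0,J_0)$. Let $\psi_2(m)=\min\{m^{-1/2},(d/(rMm))^{1/3}\}$ for $m\ge2$, and $\psi_2(m)=0$ otherwise. Since $1/\rho=1/\rho_0+d\sqrt m/(rM)$, we have $\max\{\psi_1,\psi_2\}\le h_r^-\le\psi_1+\psi_2$. So for $i=1$ or $i=2$,
$$\frac r2\le\frac1M\sum_c\psi_i(n_c)\le r. \tag{11}$$
Until Step 5, assume $K\ge2$ or $Q\ge4$.

*Step 1: using up the tolerance.* We construct a set $A$ of cells carrying at least $1/8$ of the total weight $\sum_c\psi_i(n_c)$, and a table $\xi\in\{-1,0,1\}^M$ that vanishes on $A$ and has $\|\xi\|_\Gamma\ge1/4$. They will satisfy, for all $t\ge0$ and all $v$ supported on $A$,
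$$t\|\xi\|_\Gamma+\frac{\|v\|_1}{2M}\le\|t\xi+v\|_\Gamma\le t\|\xi\|_\Gamma+\frac{2\|v\|_1}M . \tag{12}$$

Call the cells of one output bin a row. If $Q\ge4$, let $j=\lfloor Q/4\rfloor\ge Q/7$. In each row, put the $j$ heaviest cells in $A$, and set $\xi=1$ on $j$ other cells and $\xi=-1$ on $j$ more. Then $\|\xi\|_\Gamma=4j(Q-j)/Q^2\ge3/7$.

If $Q\le3$, take the heaviest cell of each row, and let $A$ consist of the $\lceil K/2\rceil$ heaviest of these. In each row that misses $A$, place one $+1$ and one $-1$. Then $\|\xi\|_\Gamma\ge8/27$.

In both cases the remaining entries of $\xi$ are zero. The upper bound in (12) is the triangle inequality. For the lower bound, a row meeting $A$ has at least $Q/4$ cells outside $A$ with $\xi=0$, and these supply the term $\|v\|_1/(2M)$. Such a row also has equally many entries $+1$ and $-1$, and $|v_c-t|+|v_c+t|\ge2t$. So the other pairs together contribute at least $t\|\xi\|_\Gamma$.

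For $c\in A$, set $u_c=\beta\psi_i(n_c)$. Then $U=\frac1M\sum_{c\in A}u_c$ lies in $[\beta r/16,\beta r]$.

*Step 2: two priors for one cell.* For a prior $\nu$ on $[-1/2,1/2]$, let $P_\nu$ be the law of $m$ signs that are i.i.d. with mean $\theta$, given $\theta\sim\nu$. For $u=\beta\psi_1(m)$ we construct priors $\nu_0,\nu_1$ such that
$$|\theta|\ge u\ \ \nu_1\text{-a.s.},\qquad\mathbb E_{\nu_0}|\theta|\le\frac{90\beta u}\Lambda,\qquad\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le\frac{Cu}\eta . \tag{13}$$

Let $\pi_u$ be uniform on $\{\pm u\}$. With respect to uniform signs, $P_\nu$ has density $\int\prod_j(1+\theta X_j)\,d\nu$. For $\nu=\pi_u$ this is at least $(1-u^2)^{m/2}\ge e^{-mu^2}$, by the AM–GM inequality. If $\nu_1\ge\pi_u/2$ and $mu^2\le1$, then $\mathrm{KL}\le\chi^2$ and Parseval's identity give
$$\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le2e\sum_{j=1}^m\binom mj\Big(\int\theta^j\,d(\nu_0-\nu_1)\Big)^2 . \tag{14}$$

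Take $\nu_0=\pi_0$ and $\nu_1=\pi_u$ in the following three cases.

* If $m\le1$, the divergence is zero.
* If the first of the three terms of $\psi_1$ is the largest, the density bound gives $\mathrm{KL}\le mu^2\le3\beta u/\eta$.
* If the second is the largest, then $mu^2\le1$ and $m^2u^3\le27\beta^3/\eta$. So (14) gives $\mathrm{KL}\le2e\,m^2u^4\le Cu/\eta$.

In the remaining case, $u\le3\beta/(\Lambda\sqrt{mJ_0})$. Put
$$l=\lceil J_0\rceil\le m,\qquad a=\frac1{2\sqrt{ml}},\qquad \sigma=\frac ua\le\frac{9\beta}\Lambda\le\frac15 .$$
Let $\mathcal V=\{1/2,1,2,\dots,l\}$. By Lagrange interpolation, every polynomial $P$ of degree at most $l+1$ satisfies $P(\sigma^2)=\lambda_0P(0)+\sum_{v\in\mathcal V}\lambda_vP(v^2)$, where
$$\lambda_0=\prod_{w\in\mathcal V}\Big(1-\frac{\sigma^2}{w^2}\Big)>0,\qquad\lambda_v=\frac{\sigma^2}{v^2}\prod_{w\in\mathcal V\setminus\{v\}}\frac{w^2-\sigma^2}{w^2-v^2}.$$

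We claim that $|\lambda_v|\le\sigma^2/v^4$. For integer $v$,
$$\prod_{w\in\{1,\dots,l\}\setminus\{v\}}\frac{w^2}{|w^2-v^2|}=\frac{2(l!)^2}{(l-v)!\,(l+v)!}\le2,$$
and the node $w=1/2$ contributes a factor of modulus at most $1/(3v^2)$. For $v=1/2$, Wallis' product gives $|\lambda_v|\le2\pi\sigma^2\le16\sigma^2$. This proves the claim, and it follows that $\sum_{v}|\lambda_v|\le18\sigma^2<1$.

Write $\lambda_v^\pm$ for positive and negative parts, put $Z=1+\sum_v\lambda_v^-\le2$, and define
$$\nu_0=\frac1Z\Big(\lambda_0\pi_0+\sum_{v\in\mathcal V}\lambda_v^+\pi_{va}\Big),\qquad\nu_1=\frac1Z\Big(\pi_u+\sum_{v\in\mathcal V}\lambda_v^-\pi_{va}\Big).$$
These are symmetric probability measures on $[-la,la]\subseteq[-1/2,1/2]$. The first claim of (13) is clear. The second follows from $\mathbb E_{\nu_0}|\theta|\le a\sigma^2\sum_vv^{-3}\le10\sigma u$.

The moments of the two priors agree up to order $2l$. For $j>2l$ they differ by at most $19\sigma^2(la)^j$, and $\binom mj(la)^{2j}\le(el/(4j))^j\le e^{-j}$. If $J_0=m$, the sum in (14) vanishes. Otherwise $e^{-l}\le\Lambda^3/\rho_0$, and
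$$\mathrm{KL}\le C\,(\sigma^3e^{-l})(\sigma e^{-l})\le C\,\frac1{\rho_0}\,u\sqrt m=\frac{Cu}\eta .$$
This proves (13).

*Step 3: the case $i=1$.* Take $x\in\{\pm1\}^N$ and $f_j(x)=x_j$ for $j\le N$. Under (U), choose $N=\lfloor e^{d/2}/2\rfloor\ge2$. The expected uniform deviation is then at most $\sqrt{2\ln(2N)/m}\le\sqrt{d/m}$, as required. In both settings $\Delta\le6\ln(N/\delta)$.

Put $w=U/(4\Lambda)\le\min\{\epsilon,U/4\}$ and $t=(\epsilon-w)/\|\xi\|_\Gamma\le1/2$. We draw tables of means of the form $t\xi+v$, with $v$ supported on $A$.

* For a *bad* table, the $v_c$ are drawn independently from the priors $\nu_1$. By (12), its seminorm is at least $\epsilon-w+U/2\ge\epsilon+U/4$.
* For a *good* table, the $v_c$ are drawn independently from the priors $\nu_0$, and we then condition on $2\|v\|_1/M\le w$. By (12), its seminorm is at most $\epsilon$.

By (13) and Markov's inequality, the conditioning event has probability $p\ge0.99$ when $\beta$ is small.

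Given a table, a coordinate of $x$ is a random sign whose mean in each cell is the corresponding entry. Let $\Pi_0$ and $\Pi_1$ be the laws of the $n$ observed values of one coordinate under a good and a bad table. Put $I=\mathrm{KL}(\Pi_0\|\Pi_1)$. Before conditioning, the divergence is at most $CMU/\eta\le C\beta\Delta$. By the chain rule, $pI$ exceeds this by at most the binary entropy of $p$. Hence
$$I\le C\beta\Delta+0.06. \tag{15}$$

In scenario $j$, coordinate $j$ receives a good table and the others receive bad tables, all coordinates being independent. Suppose that, for every $j$, the learner returns $f_j$ in scenario $j$ with probability at least $1-\delta$. We apply two standard bounds [22].

Fano's inequality with reference measure $\Pi_1^{\otimes N}$ gives $(1-\delta)\ln N\le I+\ln2$. The Hellinger affinity of scenarios 1 and 2 is the square of that of $\Pi_0$ and $\Pi_1$, so it is at least $e^{-I}$. The two errors of a test sum to at least half the squared affinity, so $2\delta\ge e^{-2I}/2$.

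As $\delta\le1/10$, these inequalities imply $I\ge0.45$ and $\ln(N/\delta)\le9I$. The first turns (15) into $I\le C\beta\Delta$, and the second then gives $\Delta\le C\beta\Delta$. This is false for small $\beta$. So for some scenario and some draw of the tables, the learner returns a bad model with probability greater than $\delta$. Such a model has $\Gamma\ge\epsilon+\beta r/64$.

*Step 4: the case $i=2$.* This case occurs only under (U). Discard from $A$ the cells with $u_c=0$. We have $n_cu_c^2\le\beta^2$ and $n_cu_c^3\le\beta^3d/(rM)$, so $\sum_{c\in A}n_cu_c^4\le\beta^4d$.

Sort $A$ by decreasing $u_c$. Cut it into consecutive blocks $A_j$ with $\beta^2\le\sum_{c\in A_j}n_cu_c^2\le2\beta^2$, allowing the last sum to be smaller. Put $w_j=\max_{c\in A_j}u_c$. Then $\beta^2w_{j+1}^2\le\sum_{c\in A_j}n_cu_c^4$, and therefore $\sum_jw_j^2\le\beta^2(1+d)\le d$.

The inputs have a coordinate $x_0\in\{\pm1\}$ and one coordinate $x_j\in[0,w_j]$ for each block, with at most one block coordinate nonzero. The class consists of the models
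$$f_\omega(x)=\tfrac12\Big(x_0-\sum_j\omega_jx_j\Big),\qquad\omega_j\in\{\pm1\}.$$
It satisfies (U), because for every distribution its expected uniform deviation is at most
$$\frac1{2\sqrt m}\Big(1+\sum_jw_j\sqrt{\mathbb P\{x_j\ne0\}}\Big)\le\frac{1+\sqrt d}{2\sqrt m}.$$

Draw $\omega^*$ uniformly and put $t=\epsilon/\|\xi\|_\Gamma\le1/2$. In a cell $c\in A_j$, let $x_j=u_c$ and let $x_0$ have mean $\omega_j^*u_c$. In any other cell, let the block coordinates vanish and let $x_0$ have mean $2t\xi_c$. Then $\Gamma(f_{\omega^*})=\epsilon$. By (12), $\Gamma(f_\omega)\ge\epsilon+UY/2$, where $Y\in[0,1]$ is the fraction of the weight $\sum_{c\in A}u_c$ that lies in blocks with $\omega_j\ne\omega_j^*$.

We finish with Assouad's argument. Flipping $\omega_j^*$ changes the law of the sample by at most $3\sum_{c\in A_j}n_cu_c^2\le6\beta^2$ in KL divergence, hence by at most $1/5$ in total variation. So the learner gets each sign wrong with probability at least $2/5$. Thus $\mathbb EY\ge2/5$, which implies $\mathbb P\{Y\ge1/5\}\ge1/4>\delta$. The same holds for some fixed $\omega^*$, and on that event $\Gamma\ge\epsilon+\beta r/160$.

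*Step 5: the case $K=1$, $Q\le3$.* Let $m$ be the smallest count. Proposition 3.2(i) and (10) give $mr^2\le9\Delta$. Use the class of Step 3 with deterministic tables that vanish outside one cell of count $m$. In that cell, the good mean is $t=\epsilon Q^2/(2Q-2)\le9/32$ and the bad mean is $t+\beta r$. The seminorms are $\epsilon$ and at least $\epsilon+4\beta r/9$. Also $I\le2m\beta^2r^2\le18\beta^2\Delta$, so (15) holds and the end of Step 3 applies. ∎

Together with (10), Theorems 3.4 and 3.5 identify the minimax fairness violation for each table of counts separately, under (F) or when $\epsilon=0$. In the remaining case they determine it within the factor in (10).

**Remark 3.6.** The lower bound also applies without conditioning. Suppose that, with probability at least $1/2$, no count of an i.i.d. sample exceeds the corresponding $n_c$. Conditionally on that event, the sample can be simulated from one with counts $(n_c)$ by discarding points. Hence every learner fails with probability greater than $\delta/2$.

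## 4 Debiased G-FERM with Kernel Methods

Problem (3) need not be convex. For the first-moment constraint used in [1] with $\epsilon=0$, there is a convex alternative.

Let $\boldsymbol\phi$ be a feature map into a separable Hilbert space with $\|\boldsymbol\phi(z)\|\le1$. Let $f_w=\langle w,\boldsymbol\phi(\cdot)\rangle$, where $w$ ranges over a closed convex subset $\mathcal W$ of the unit ball. Take $\ell_k(\hat y,y)=\hat y$ and suppose that every $n_c\ge2$.

Let $V_{\alpha,i}$ be the difference between the feature vectors of the $i$-th points of the two cells of $\alpha$. Define
$$\hat G=\operatorname{Av}\Big(\frac{m_\alpha^{1/3}}{m_\alpha(m_\alpha-1)}\sum_{i\ne j}V_{\alpha,i}\otimes V_{\alpha,j}\Big),\qquad S=\frac1M\sum_cn_c^{-1/3}.$$
The self-adjoint operator $\hat G$ acts on the span of the sample, so its positive part $\hat G_+$ can be computed from the Gram matrix. Consider
$$\min_{w\in\mathcal W}\{\hat L(f_w):\ \langle w,\hat G_+w\rangle\le\hat\epsilon\},\qquad\hat\epsilon=16\sqrt{S/M}\,\big(1+\sqrt{\ln(2/\delta)}\big). \tag{16}$$
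This problem is convex whenever the loss defining $L$ is convex.

**Proposition 4.1.** *Conditionally on the counts, with probability at least $1-\delta/2$, Problem (16) is feasible and its solution $\hat w$ satisfies $\hat L(f_{\hat w})\le\hat L(f^*)$ and $\Gamma(f_{\hat w})\le2\sqrt{S\hat\epsilon}$.*

*Proof.* The mean $G$ of $\hat G$ satisfies $\langle w,Gw\rangle=\operatorname{Av}(m_\alpha^{1/3}\vartheta_\alpha(f_w)^2)$, so it is positive semidefinite.

Changing one point changes the term of pair $\alpha$ by at most $8m_\alpha^{-2/3}$ in Hilbert–Schmidt norm. The first inequality of (7), with $b_\alpha=4m_\alpha^{1/3}$, bounds the sum of the squared bounded differences by $512S/M$. The Efron–Stein inequality [20], applied coordinatewise, gives $\mathbb E\|\hat G-G\|_{\rm HS}^2\le256S/M$. By McDiarmid's inequality, $\|\hat G-G\|_{\rm HS}\le\hat\epsilon$ with probability at least $1-\delta/2$.

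Taking the positive part is the projection onto a closed convex cone that contains $G$, so also $\|\hat G_+-G\|_{\rm HS}\le\hat\epsilon$. Hence $f^*$ is feasible, and every feasible $w$ has $\langle w,Gw\rangle\le2\hat\epsilon$. By Cauchy–Schwarz,
$$\Gamma(f_w)^2\le\operatorname{Av}(m_\alpha^{-1/3})\,\langle w,Gw\rangle\le4S\hat\epsilon. \qquad∎$$

The risk bound follows as in Theorem 3.4. With equal counts, the unfairness is at most $C(\ln(1/\delta)/n)^{1/4}$. For fixed $\delta$ and $\sqrt n\le M\le n/2$, this is the minimax order under (U) with constant $d$.

## 5 Comparison with G-FERM

The table lists the orders of the fairness violation given by (1) and Proposition 3.2. The counts are equal, $M\le n/2$, and $d$, $N$, $\delta$ and $\epsilon$ are treated as constants.

| Bound | $\epsilon=0$ | $0<\epsilon\le1/8$ |
|---|---|---|
| G-FERM [1] | $\sqrt{M\ln M/n}$ | $\sqrt{M\ln M/n}$ |
| Theorem 3.4 under (U) | $\min\{\sqrt{M/n},\,n^{-1/4}\}$ | $\frac Mn+\sqrt{\frac{M}{n\ln(e+M^2/n)}}$ |
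| Theorem 3.4 under (F) | $M^{1/4}/\sqrt n$ | $\frac Mn+\sqrt{\frac M{n\ln M}}$ |

Theorem 3.5 matches both entries under (F) and the first entry under (U). It matches the second entry under (U) when $M\le\sqrt n$, and when $M\ge n^{a}$ for a fixed $a>1/2$.

The full gain cannot be obtained from a sharper analysis of the original estimator. That estimator constrains the plug-in value $\hat\Gamma(f)=\|\hat\theta(f)\|_\Gamma$, where $\hat\theta_c(f)$ is the empirical mean of $g_f$ in cell $c$.

**Proposition 5.1.** *Let every cell have $m=n/M$ points. There is a problem with two models, one of them exactly fair, for which the following holds with probability at least $1-e^{-M/128}$. For every threshold, G-FERM is either infeasible or returns a model with $\Gamma\ge\frac29\sqrt{M/n}$.*

*Proof.* Take $|y|\le1/4$, the square loss for the risk, and $\ell_k(\hat y,y)=\hat y$. Let $f_0(z)$ be a uniform sign independent of the cell, so that $\Gamma(f_0)=0$. Let $f_1=(-1)^q/(4\sqrt m)$ on cell $(k,q)$. Then $f_1$ has the smaller loss at every point, and
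$$\frac2{9\sqrt m}\le\Gamma(f_1)=\hat\Gamma(f_1)\le\frac1{4\sqrt m}.$$
By Khintchine's inequality, a sum of $2m$ uniform signs has mean absolute value at least $\sqrt m$. So $\mathbb E\hat\Gamma(f_0)\ge1/(2\sqrt m)$. One point changes $\hat\Gamma(f_0)$ by at most $4/n$, and McDiarmid's inequality gives $\hat\Gamma(f_0)>1/(4\sqrt m)$ with the stated probability. On this event, every nonempty feasible set contains $f_1$, which is then selected. ∎

On the same problem, with $m\ge2$ and fixed $\delta$, the debiased estimator has unfairness $O(M^{1/4}/\sqrt n)$. For large $M$ it therefore returns the fair model.

## 6 Conclusion and Future Work

We have shown that the general fairness constraint can be enforced without estimating the individual cells. Debiasing gives a bound for all counts and tolerances with no loss in risk. The bound is minimax optimal for finite classes with $\epsilon\le1/8$, and for general classes with $\epsilon=0$.

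Several questions remain. Under (U) with $\epsilon>0$, we have not removed the factor in (10). Our results do not cover classes that are learnable only at rates slower than $n^{-1/2}$, and the lower bound does not cover predictors outside $\mathcal F$. We have not optimized the constants, and we do not know a convex program that attains $R$ at every tolerance.
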